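# Monte-Carlo Graph Search under Noise: the Branching Factor after Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning with a generative model in a stochastic, discounted Markov Decision Process with $K$ actions. In deterministic systems, merging identical states lowers the branching factor of the search, down to 1 when the actions commute. Under noise, the merged graph contains every random outcome and can remain exponentially large. We determine what merging is worth in this case. Let $\lambda$ be the growth rate of the graph obtained when all action sequences are driven by the same noise. We give a planner whose effective branching factor is $O(\lambda\log K)$, for any finite bound on the number of outcomes of a transition. It does not observe or control the noise. We then prove that $\Omega(\lambda\log K/\log\log K)$ is unavoidable for $\lambda\le\sqrt K$. For commuting actions, the optimal branching factor is therefore $(\log K)^{1+o(1)}$. Finally, if the outcomes are unbounded in number and the noise cannot be replayed, the branching factor is at least $K/4$ even when the actions commute.

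**Keywords:** Online Planning, Graph Search, Common Random Numbers, Minimax Rates.

## 1. Introduction

An online planner calls a simulator $n$ times and then recommends an action. With a discount factor $\gamma$, its regret typically decays as $n^{-\log(1/\gamma)/\log\kappa}$. The *effective branching factor* $\kappa$ is the factor by which the budget must grow for the planner to see one step further.

With $K$ actions and no further structure, $\kappa\ge K$ (Kearns et al., 2002). In deterministic systems, `OPD` replaces $K$ by the branching factor of the near-optimal sequences (Hren and Munos, 2008). When a transition has $B$ possible outcomes, the corresponding guarantees of `StOP` and `TrailBlazer` multiply this factor by $B$ (Szörényi et al., 2014; Grill et al., 2016). Multilevel Monte-Carlo removes the dependence on $B$, with a branching factor polynomial in $K$ and $1/(1-\gamma)$ (Beck et al., 2023). All these methods build a tree.

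Leurent and Maillard (2020) proposed to build a graph, in which all paths to a state share one node. They gave a regret bound for deterministic systems, and argued that the gain should be large when actions commute or cancel. On the basis of experiments, they suggested that the result may extend to stochastic systems.

The obstacle is that merging can remove the branching due to the actions while leaving the branching due to chance. Consider a boat in a wind whose law depends on its whole past. The order of the moves does not affect the position. Yet there are $B^h$ wind histories at depth $h$, and an optimal policy meets all of them. Counting the states of the graph gives a factor $B$, and sampling a tree gives a factor of at least $K$. We show that both can be avoided, and we identify the cost that remains.

**Related work** Tran et al. (2026) analyse a stochastic graph search at a fixed horizon, over the finite set of reachable states. Mesh methods share successors through importance weights, which requires transition densities that overlap (Belomestny et al., 2024; Lev-Yehudi and Indelman, 2026). Belomestny (2026) combines look-ahead with a grid, for Lipschitz systems on a cube. We use neither densities nor a metric.

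Driving several action sequences with the same noise is the classical method of common random numbers (see Glasserman and Yao, 1992). It underlies `PEGASUS` (Ng and Jordan, 2000) and `DESPOT` (Somani et al., 2013), whose guarantees depend on the complexity of the competing policies. It also underlies the scenario trees of stochastic programming, for which the standard bound is of order $\epsilon^{-2}$ branches per stage at accuracy $\epsilon$ (Shapiro, 2006).

Our backups use the telescoping sum of Heinrich (2001) and Giles (2008), applied recursively as in Beck et al. (2023) and Syed and Wang (2023). Our main hard instance is a version of the sum-check protocol (Lund et al., 1992), built on the secret sharing of Shamir (1979). Juma et al. (2009) prove related query bounds for polynomials. Our level-by-level simulation argument is close to the conflict-complexity method of Gavinsky et al. (2019).

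**Contributions** Section 3 introduces `MLGS`, a graph search whose branches share their noise. Section 4 defines a growth rate $\lambda$ and proves a branching factor of $O(\lambda\log K)$ when the planner can set the seeds of the simulator. Section 5 removes this requirement when $B$ is finite: the planner learns from ordinary samples how to make trajectories meet (Theorem 10). Section 6 proves two lower bounds. For commuting actions the results read as follows, and the last two rows are new to our knowledge.

| $K$ commuting actions | Optimal branching factor |
|---|---|
| Deterministic | $1$ |
| Stochastic, with bounded support or with access to seeds | $(\log K)^{1+o(1)}$ |
| Stochastic, with neither | $K^{1+o(1)}$ |

The middle row is the worst case over the support bound $B$, and it is already reached with $B=O(\log^3K)$.

## 2. Background

An MDP has a standard Borel state space $S$ and a set $A$ of $K\ge2$ actions. Each pair $(s,a)$ has a law $P(r,s'\mid s,a)$ for the reward $r\in[0,1]$ and the next state $s'$. The MDP has *support $B$* if every pair has at most $B$ possible next states. Throughout, $\gamma\in[1/2,1)$ is fixed and $V_{\max}=1/(1-\gamma)$.

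We write $V,Q$ for the optimal values and $V_h,Q_h$ for the optimal values over $h$ steps. Thus $0\le Q-Q_h\le\gamma^hV_{\max}$. The *gap* of $a$ in $s$ is $V(s)-Q(s,a)$.

A *generative model* returns an independent sample of $P(\cdot\mid s,a)$. It can be called at the initial state $s_0$ and at any state it has returned, and states can be tested for equality. After at most $n$ calls the planner recommends an action $a_n$, with simple regret $r_n=V(s_0)-Q(s_0,a_n)$.

**Definition 1 (Effective branching factor)** *A planner* achieves $\kappa$ *if, for every $\kappa'>\kappa$,*
$$\mathbb E\,r_n=O\big(n^{-\log(1/\gamma)/\log\kappa'}\big).$$
*For a class $\mathfrak M$ of MDPs, $\kappa(\mathfrak M)$ is the infimum of the $\kappa\ge1$ that some planner achieves uniformly over $\mathfrak M$ with a generative model.*

## 3. Graph-Based Planning with Shared Noise

In this section and the next, the planner chooses the random numbers used by the simulator.

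### 3.1. Data structures

**Definition 2 (Seeding)** *A* seeding *of an MDP is a pair of measurable maps*
$$c:S\times A\to\mathbb N,\qquad f:S\times A\times[0,1]\to[0,1]\times S,$$
*such that $f(s,a,\omega)$ has law $P(\cdot\mid s,a)$ when the seed $\omega$ is uniform. We call $c(s,a)$ the* stream *of the pair.*

*A* scenario *gives each stream an infinite sequence of seeds, all independent and uniform. A sequence of actions is executed in a scenario by letting each transition consume the first unused seed of its stream. Its* endpoint *is the final state together with the number of seeds consumed in each stream.*

A single stream suits outside noise such as wind or demand. One stream per action suits noise that belongs to the action, such as the outcome of an experiment.

A planner that optimised within one scenario would exploit its knowledge of the future. We therefore let the streams branch. Set
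$$p=2\lceil\log_2K\rceil,\qquad m=450p,\qquad m_j=8^jm,\qquad I=\{(j,i):j\ge0,\ 1\le i\le m_j\}.$$
The *weight* of a label $(j,i)\in I$ is $j$. A *forest* is a family of independent uniform seeds $\omega_{c,u}$, indexed by a stream $c$ and a non-empty word $u$ over $I$. These seeds are drawn only when needed.

A *position* $\pi$ gives each stream $c$ a word $\pi_c$, with finitely many non-empty words. A *node* is a pair $x=(s,\pi)$. Its depth is the total length of the words in $\pi$, and its weight $w(x)$ is the total weight of their labels. The source $x_0$ consists of $s_0$ and the empty position.

Given an action $a$ and a label $e$, let $c=c(s,a)$ and
$$(r_{x,a,e},\,s')=f(s,a,\omega_{c,\pi_ce}).$$
The child $x_{a,e}$ is $(s',\pi')$, where $\pi'$ is obtained by appending $e$ to $\pi_c$. Equal nodes are merged.

### 3.2. Multilevel backups

Each node $x$ holds estimates at the accuracy levels $\ell=0,\dots,H-w(x)$, where $H$ is the horizon. They are zero at depth $H$. At smaller depths, set $G^{-1}_{x,a,e}=0$ and
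$$G^{\ell}_{x,a,e}=r_{x,a,e}+\gamma\max_b\widehat Q^{\ell}(x_{a,e},b)\quad(\ell\ge0),$$
$$\widehat Q^{\ell}(x,a)=\sum_{j=0}^{\ell}\frac1{m_j}\sum_{i=1}^{m_j}\Big(G^{\ell-j}_{x,a,(j,i)}-G^{\ell-j-1}_{x,a,(j,i)}\Big).\tag{1}$$
Coarse estimates are thus averaged over many children. The finest correction uses only $m=O(\log K)$ of them.

> **Algorithm 1:** *Multilevel Graph Search* (`MLGS`) with horizon $H$.
>
> 1. Start from the single node $x_0$.
> 2. For $t=0,\dots,H-1$, take every node $x$ of depth $t$, action $a$, and label $e=(j,i)$ with $w(x)+j\le H$. Call $f$, and add $x_{a,e}$ unless it is already present.
> 3. Evaluate (1) in order of decreasing depth.
> 4. Return $\arg\max_a\widehat Q^H(x_0,a)$.

The *anytime version* of a procedure runs it with $H=1,2,\dots$ until the budget is spent. It recommends the output of the last completed run, or an arbitrary action if there is none.

## 4. Analysis

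### 4.1. A difficulty measure

**Definition 3 (Merged growth rate)** *Fix a seeding and $\varepsilon\in(0,\infty]$. Execute all sequences of $t$ actions from $s$ in one scenario, and keep those that only take actions of gap at most $\varepsilon$. Let $W_t^\varepsilon(s)$ be the expected number of their distinct endpoints, and $W_t^\varepsilon=\sup_sW_t^\varepsilon(s)$. We omit $\varepsilon$ when it is infinite. The growth rate of the seeding and the near-optimal growth rate of the MDP are*
$$\lambda(c,f)=\inf_{t\ge1}W_t^{1/t},\qquad \lambda_\star=\inf_{(c,f)}\ \inf_{\varepsilon>0}\ \inf_{t\ge1}\,(W_t^\varepsilon)^{1/t}.$$

We have $1\le\lambda_\star\le\lambda(c,f)\le K$. In a deterministic system with one stream, $W_t(s)$ is the number of states reached from $s$ in exactly $t$ steps. In a stochastic system, it counts only the states that the choice of actions can produce once the noise is fixed.

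**Lemma 4 (Composition)** *$W^\varepsilon_{t+u}(s)\le W^\varepsilon_t(s)\,\sup_{s'}W^\varepsilon_u(s')$, where $s'$ ranges over the states reachable from $s$ in exactly $t$ steps.*

Write $f_a^\omega(s)$ for the next state given by $f(s,a,\omega)$. We say that *the actions commute* if some seeding satisfies one of the following conditions for all $a,b,\omega,\omega'$:

- **Outside noise.** There is one stream, and $f_b^{\omega'}\circ f_a^{\omega}=f_a^{\omega'}\circ f_b^{\omega}$.
- **Own noise.** Each action has its own stream, and $f_b^{\omega'}\circ f_a^{\omega}=f_a^{\omega}\circ f_b^{\omega'}$ when $a\ne b$.

Nothing is assumed about the rewards, so the order of the actions still affects the return.

**Proposition 5 (Commuting actions)** *For such a seeding, $W_t\le(t+1)^K$. Hence $\lambda(c,f)=\lambda_\star=1$.*

The growth rate is also 1 when the state consists of a finite controlled part and an arbitrary part that evolves on its own, such as a stock level and a demand history. With one stream, $W_t$ is then at most the size of the controlled part.

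### 4.2. Regret guarantee

**Lemma 6 (Accuracy)** *In `MLGS`, $\ \mathbb E\max_a|\widehat Q^H(x_0,a)-Q_H(s_0,a)|\le\gamma^HV_{\max}$.*

Merging makes the errors of different actions dependent. The proof tolerates any such dependence by working in $L^p$ with $p\approx2\log_2K$, and this is the source of the logarithm.

**Lemma 7 (Size of the graph)** *The expected number of calls made by `MLGS` is at most $2K(32m)^H\max_{t<H}W_t(s_0)$.*

**Theorem 8** *Given access to a seeding $(c,f)$, anytime `MLGS` achieves*
$$\kappa=2^{16}\,\lambda(c,f)\,\lceil\log_2K\rceil .$$
*The MDP need not have finite support.*

**Remark 9 (No sharing)** The same recursion can be run on a tree, with a fresh call to a generative model on every edge. The proofs then apply with no conditioning in Lemma 6 and with $K^t$ in place of $W_t$ in Lemma 7. This achieves $2^{16}K\lceil\log_2K\rceil$ uniformly over all MDPs.

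## 5. Extension to Hidden Noise

We return to an ordinary generative model with a known support bound $B$, which is the setting of the stochastic experiments of Leurent and Maillard (2020). The planner is given no seeding.

The planner can afford to learn everything within about $\sqrt H$ steps of each node, since this multiplies the total cost only once. On a learned model it is free to choose a seeding that makes trajectories meet. Set
$$L=\lceil\sqrt H\rceil,\qquad \eta=(1-\gamma)\gamma^HK^{-2L-1},\qquad N=\Big\lceil\eta^{-2}\log\big(2^{B+1}K(KB)^{3H}(2K)^H\big)\Big\rceil .$$

> **Algorithm 2:** `MLGS` with a learned seeding and horizon $H$. Steps 1 to 3 are carried out on demand, and their results are stored.
>
> 1. **Estimate.** Sample a pair $(s,a)$ $N$ times. The mean rewards and next-state frequencies define an MDP $\widetilde M$, with values $\widetilde Q_h$.
> 2. **Prune.** In state $s$, keep $a$ if $\widetilde Q_L(s,a)\ge\max_b\widetilde Q_L(s,b)-4\gamma^LV_{\max}$. Replace every other action by a copy of the first kept action. Call the result $\widetilde M'$.
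> 3. **Couple.** For a state $y$, choose a seeding $(c_y,f_y)$ of the pairs of $\widetilde M'$ that lie fewer than $L$ steps from $y$. Choose it so that $W_L(y)$ is within 1 of its infimum.
> 4. **Search.** Run `MLGS` on the states $(s,y,t)$, where $t$ is the time and $y$ is the state visited at the last multiple of $L$. In $(s,y,t)$, use the seeding $(c_y,f_y)$. Return the kept action that its output stands for.

The choice in step 3 is a fixed function of the local samples. Our main upper bound is the following.

**Theorem 10** *On every MDP with support $B<\infty$, the anytime version of Algorithm 2 achieves*
$$\kappa=2^{18}\,\lambda_\star\,\lceil\log_2K\rceil$$
*with a generative model. It only needs to know $K$, $B$ and $\gamma$.*

The measure $\lambda_\star$ benefits both from pruning and from merging, and $B$ has disappeared from the exponent.

For minimax statements, let $\mathfrak M(K,\lambda,B)$ be the class of MDPs with $K$ actions and support $B$ that have a seeding with $W_t\le(t+1)^K\lambda^t$ for all $t$. The proof shows that $2^{18}\lambda\lceil\log_2K\rceil$ is achieved uniformly over this class.

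**Remark 11 (Computation)** Theorem 10 counts simulator calls. Step 3 is a finite-dimensional problem: one partitions the pairs into streams and chooses a joint law for the successors in each part. We do not claim that it can be solved efficiently. The constants are large, and we have not optimised them.

## 6. Lower Bounds

### 6.1. Hiding a label in a tree

Consider a finite tree whose leaves are at depth $H$. The children of each internal node are divided into $d$ groups. The root has a given label from a finite set, and the other labels are drawn from the top down.

A node $v$ with label $x$ picks a *live* group $J_v$ uniformly at random. The labels of this group are drawn from a joint law $\mu_{v,J_v,x}$. Independently, the labels of each other group $j$ are drawn from a law $\nu_{v,j}$ that does not depend on $x$. Different nodes use independent randomness. The tree is *$k$-private* if $\mu_{v,j,x}$ and $\nu_{v,j}$ always have the same marginal on any set of fewer than $k$ children.

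**Lemma 12 (Hidden tree)** *Let an adaptive randomised algorithm read at most $n$ leaf labels of a $k$-private tree. The laws of its output under any two root labels are at total variation distance at most*
$$n\left(\frac{2}{k(d+1)}\right)^H.$$

### 6.2. The logarithm is necessary

In the next construction, the agent claims to know the label of the current node. It defends the claim by announcing a polynomial for the labels of the children, and chance selects the child that is examined next. In any scenario the graph is narrow, because only the last polynomial is remembered. Still, the label of a node cannot be found without finding those of about $\log K/\log\log K$ children.

**Theorem 13** *Let $q$ be a prime, and let $k,\lambda\ge1$ be integers with $k<q-1$ and $\lambda q^k\le K$. For every $H\ge1$ and every planner with budget $n\le\frac12\big(k(\lambda+1)/2\big)^H$, some MDP in $\mathfrak M(K,\lambda,q-1)$ has*
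$$\mathbb E\,r_n\ge\frac14\,\gamma^H\Big(1-\frac{k}{q-1}\Big)^H.$$
*This holds even if the planner knows the transitions, sets the seeds and may query any state. The rewards are deterministic, and the actions commute when $\lambda=1$.*

### 6.3. The noise must be shared

Theorem 8 needs seeds and Theorem 10 needs a bounded support. With neither, commutation brings almost nothing.

**Theorem 14** *For every $H\ge1$ and every planner that uses a generative model with budget $1\le n\le\frac14(K/4)^H$, some MDP with $K$ commuting actions and support $4n^2$ has $\mathbb E\,r_n\ge\gamma^H/4$.*

Together, the upper and lower bounds give the following.

**Corollary 15 (Minimax branching factors)** *There is $K_0(\gamma)$ such that, for $K\ge K_0(\gamma)$, every integer $1\le\lambda\le\sqrt K$ and every finite $B\ge2\lceil\log_2K\rceil^3$,*
$$\frac{\lambda\log K}{13\log\log K}\ \le\ \kappa\big(\mathfrak M(K,\lambda,B)\big)\ \le\ 2^{18}\lambda\lceil\log_2K\rceil .$$
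*The same bounds, with $\lambda=1$, hold for the MDPs with $K$ commuting actions and support $B$. Their optimal regret exponent is therefore*
$$(1+o(1))\,\frac{\log(1/\gamma)}{\log\log K}\qquad\text{as }K\to\infty.$$
*For the class of all MDPs with $K$ commuting actions, $K/4\le\kappa\le2^{16}K\lceil\log_2K\rceil$.*

## Conclusion

Merging states keeps most of its value under noise, provided that the branches of the search share their randomness. With bounded support, a planner can arrange this by itself. The worst-case branching factor is then $\lambda\log K$, up to a factor of order $\log\log K$.

Our guarantees concern a new algorithm, and we make no claim about the `GBOP` algorithm of Leurent and Maillard (2020). Two questions remain open. One is to close the $\log\log K$ gap. The other is whether, with bounded support, it is enough for the transition kernels to commute in law, without a seeding in which the actions commute.

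# Supplementary Material

**Outline** Appendix A proves the upper bounds and Appendix B the lower bounds.

## Appendix A. Proofs of the Upper Bounds

### A.1. Proof of Lemma 4

For a vector of counts $z=(z_c)$ with sum $t$, let $X_z$ be the set of states $s'$ such that $(s',z)$ is the endpoint of a kept sequence. The set $X_z$ is determined by the first $z_c$ seeds of each stream $c$. The remaining seeds form a scenario independent of $X_z$.

Every kept sequence of length $t+u$ continues from some $s'\in X_z$ in this remaining scenario. Hence
$$W^\varepsilon_{t+u}(s)\le\sum_z\mathbb E\sum_{s'\in X_z}W^\varepsilon_u(s').$$
The claim follows from $\sum_z\mathbb E|X_z|=W^\varepsilon_t(s)$. ∎

The same decomposition over $z$ shows that, along a fixed sequence of actions, each consumed seed is uniform and independent of the trajectory so far.

### A.2. Proof of Proposition 5

Under either condition, exchanging two consecutive actions leaves the endpoint unchanged. The endpoint therefore depends only on how many times each action is used. There are at most $(t+1)^K$ such count vectors. ∎

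### A.3. Proof of Lemma 6

We use the following inequality. If $p\ge2$ and $Y_1,\dots,Y_M$ are independent conditionally on a $\sigma$-field $\mathcal F$, then
$$\Big\|\sum_e\big(Y_e-\mathbb E[Y_e\mid\mathcal F]\big)\Big\|_p\le2\sqrt p\,\Big\|\Big(\sum_eY_e^2\Big)^{1/2}\Big\|_p\le2\sqrt p\,\Big(\sum_e\|Y_e\|_p^2\Big)^{1/2}.\tag{2}$$
The first step is symmetrisation followed by Khintchine's inequality, both applied conditionally on $\mathcal F$. The second is the triangle inequality in $L^{p/2}$.

The estimates at a node $(s,\pi)$ of depth $H-h$ depend only on $s$, on $h$, and on the forest $F$ of seeds strictly below $\pi$. Denote them by $\widehat Q_h^\ell(s,a;F)$, which (1) defines for all $\ell\ge0$. We prove by induction on $h$ that, for every fixed $s$ and every $\ell\ge0$,
$$\Big\|\max_a\big|\widehat Q_h^\ell(s,a;F)-Q_h(s,a)\big|\Big\|_p\le(2\gamma)^h\,2^{-\ell}\,V_{\max}.\tag{3}$$
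The lemma follows by taking $h=\ell=H$. For $h=0$ the error is zero.

Let $h\ge1$ and fix $(s,a)$. Put $c=c(s,a)$ and $\alpha=\gamma(2\gamma)^{h-1}V_{\max}$. Since $\gamma\ge1/2$, we have $2\alpha\ge V_{\max}$.

For a label $e$, let $(r_e,s_e)=f(s,a,\omega_{c,e})$. The child's forest $F_e$ consists of the subtree strictly below $e$ in stream $c$, together with the whole trees of the other streams. Let $\mathcal F$ be generated by these other trees. Two facts hold.

1. $F_e$ has the law of a forest and is independent of $\omega_{c,e}$.
2. Conditionally on $\mathcal F$, the pairs $(\omega_{c,e},F_e)$, $e\in I$, are independent and identically distributed.

Abbreviate $G^k_{x,a,e}$ to $G^k_e$, and let $G_e=r_e+\gamma V_{h-1}(s_e)$. Then $\mathbb E[G_e\mid\mathcal F]=Q_h(s,a)$. By fact 1, the induction hypothesis applies conditionally on $\omega_{c,e}$, and gives
$$\|G^k_e-G_e\|_p\le\alpha2^{-k}\tag{4}$$
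for $k\ge0$. This also holds for $k=-1$, because $G_e^{-1}=0$ and $0\le G_e\le V_{\max}\le2\alpha$. Hence $\|G^k_e-G_e^{k-1}\|_p\le3\alpha2^{-k}$ for all $k\ge0$.

By fact 2, the conditional expectation of (1) telescopes to $\mathbb E[G_e^\ell\mid\mathcal F]$. By (4) and Jensen's inequality, this is within $\alpha2^{-\ell}$ of $Q_h(s,a)$ in $L^p$. By fact 2 and (2), the $L^p$ distance between (1) and its conditional expectation is at most
$$2\sqrt p\,\Big(\sum_{j=0}^{\ell}\frac{9\alpha^24^{j-\ell}}{8^jm}\Big)^{1/2}\le6\alpha2^{-\ell}\sqrt{\frac{2p}{m}}=0.4\,\alpha2^{-\ell}.$$

Each action thus has an error of at most $1.4\,\alpha2^{-\ell}$ in $L^p$. Taking the maximum over $K$ actions multiplies this bound by at most $K^{1/p}\le\sqrt2$. Since $1.4\sqrt2<2$, we obtain (3). ∎

### A.4. Proof of Lemma 7

The number of words in $I^t$ of weight at most $H$ is at most
$$\binom{t+H}{t}m^t8^H\le(2m)^t16^H.$$

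Fix a vector of counts $z$ with sum $t-1$, and a position $\pi$ whose words have lengths $z$. A path from $x_0$ to a node $(s,\pi)$ consumes, in each stream $c$, the seeds along the branch $\pi_c$ in order. So $(s,z)$ is an endpoint in any scenario that starts with these seeds. The seeds are independent and uniform. The expected number of nodes with position $\pi$ is therefore at most $\mathbb E|X_z|$, with $X_z$ as in A.1 for the state $s_0$ and $\varepsilon=\infty$.

A call from such a node is specified by an action and a label $e$, where $\pi$ and $e$ have total weight at most $H$. For fixed $z$, concatenating the words of $\pi$ and then $e$ is an injection into $I^t$. Summing over $z$, the expected number of calls from depth $t-1$ is at most
$$K(2m)^t16^H\,W_{t-1}(s_0).$$
It remains to sum over $t=1,\dots,H$. ∎

### A.5. Proof of Theorem 8

We first record how horizons convert into budgets.

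*Claim. If the run with horizon $H$ has expected regret $O(\gamma^H)$ and makes at most $D^He^{o(H)}$ calls in expectation, with $D\ge1$, then the anytime version achieves $2D$.*

Let $D'>2D$ and $H_0=\lfloor\log n/\log D'\rfloor$. The first $H_0$ runs make $O((D'/2)^{H_0})$ calls in expectation. By Markov's inequality, they exceed the budget with probability $O(2^{-H_0})=O(\gamma^{H_0})$.

Otherwise, the recommendation comes from a run with $H\ge H_0$. Its regret is at most the sum of the regrets that all these runs would have if completed. This sum has expectation $O(\gamma^{H_0})$. Since $\gamma^{H_0}=O(n^{-\log(1/\gamma)/\log D'})$, the claim follows.

By Lemma 6, `MLGS` has expected regret at most $3\gamma^HV_{\max}$. By Lemma 4 and Fekete's lemma, $W_t=\lambda(c,f)^te^{o(t)}$. By Lemma 7, the claim applies with $D=32m\lambda(c,f)$. Finally, $64m\le2^{16}\lceil\log_2K\rceil$. ∎

### A.6. Proof of Theorem 10

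Let $\lambda'>\lambda_\star$. Choose a seeding $(c,f)$ of the true MDP $M$, a number $\varepsilon$ and an integer $t_0$ with $W^\varepsilon_{t_0}\le(\lambda')^{t_0}$. Lemma 4 gives
$$W_L^\varepsilon\le K^{t_0}(\lambda')^L.\tag{5}$$
All $o(H)$ terms below depend only on $K,B,\gamma,\varepsilon,t_0,\lambda'$. We regard the samples of all pairs as drawn in advance. They are independent of the seeds used in step 4.

**The estimates.** Let $\mathcal E$ be the event that, at every pair fewer than $H+2L$ steps from $s_0$, the mean reward is estimated within $\eta$ and the next-state law within $\eta$ in total variation. There are at most $K(KB)^{3H}$ such pairs. Apply Hoeffding's inequality to the reward and to each of the at most $2^B$ sets of successors. The choice of $N$ gives
$$\mathbb P(\mathcal E^c)\le(2K)^{-H}.$$
Also $N\le4^He^{o(H)}$, since $\gamma\ge1/2$.

On $\mathcal E$, one backup at such a pair adds an error of at most $\eta(1+\gamma V_{\max})=\eta V_{\max}$. Hence any finite-horizon value involving only these pairs is estimated within
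$$\eta V_{\max}^2\le\gamma^HV_{\max}.\tag{6}$$

**The regret.** Assume $\mathcal E$. At every state fewer than $H+L$ steps from $s_0$, (6) gives $|\widetilde Q_L-Q|\le2\gamma^LV_{\max}$. At these states, step 2 keeps every optimal action, and every kept action has a gap of at most $8\gamma^LV_{\max}$. The algorithm prunes at no other state.

Let $M'$ be the true MDP with the same replacements of actions at these states. It has the same optimal value $V$ as $M$. By (6), the $H$-step action values of $\widetilde M'$ at $s_0$ are within $2\gamma^HV_{\max}$ of the optimal action values of $M'$.

Adding $(y,t)$ to the state does not change any value. Lemma 6, applied conditionally on the samples, thus bounds the expected regret on $\mathcal E$ by $6\gamma^HV_{\max}$. Including $\mathcal E^c$, the expected regret is at most $7\gamma^HV_{\max}$.

**A good local seeding exists.** Assume $\mathcal E$, and take $H$ large enough that $8\gamma^LV_{\max}\le\varepsilon$. Let $y$ be fewer than $H$ steps from $s_0$. Seed $M'$ by giving each copied action the stream and the map of its original. All actions of $M'$ fewer than $L$ steps from $y$ have gap at most $\varepsilon$. So the sequences of length $L$ from $y$ have at most $W^\varepsilon_L$ endpoints in expectation.

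Now split each seed into two independent uniform variables. Apply $f$ to the first. Use the second to perform a maximal coupling of the true and empirical next-state laws, and output the empirical mean reward. This gives a local seeding of $\widetilde M'$ with the same streams. At each pair, its next state differs from that of $f$ with probability at most $\eta$.

There are at most $K^{L+1}$ non-empty sequences of length at most $L$. For each of them, the two executions first differ at its last step with probability at most $\eta$, by the remark ending A.1. If no such difference occurs, the two sets of endpoints coincide. Otherwise there are still at most $K^L$ endpoints. The expected number of endpoints is therefore at most
$$W_L^\varepsilon+K^{2L+1}\eta\le W_L^\varepsilon+1.$$
The seeding chosen in step 3 consequently has at most $W^\varepsilon_L+2\le3W^\varepsilon_L$ endpoints in expectation.

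**The number of calls.** Let $W^+_t$ be the expected number of endpoints from the initial state for the seeding used in step 4, given the samples. Apply Lemma 4 at the multiples of $L$, and bound the last incomplete block by $K^L$. On $\mathcal E$, (5) gives
$$\max_{t<H}W_t^+\le K^L\big(3K^{t_0}(\lambda')^L\big)^{H/L}=(\lambda')^He^{o(H)}.$$
On $\mathcal E^c$ this maximum is at most $K^H$, which adds at most 1 to its expectation.

Each call made by `MLGS` requires at most one new local seeding. Including the pruning, this uses only pairs fewer than $2L$ steps from $y$. It therefore costs at most $NK(KB)^{2L}\le4^He^{o(H)}$ calls to the generative model. By Lemma 7, the expected total is at most $(128m\lambda')^He^{o(H)}$.

By the claim in A.5, the planner achieves $256m\lambda'\le2^{18}\lambda'\lceil\log_2K\rceil$. It does not depend on $\lambda'$, so we may let $\lambda'$ decrease to $\lambda_\star$.

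For $\mathfrak M(K,\lambda,B)$ and $\lambda'>\lambda$, take $\varepsilon=\infty$ and any $t_0$ with $(t_0+1)^K\lambda^{t_0}\le(\lambda')^{t_0}$. These choices are common to the whole class, which gives uniformity. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1. Proof of Lemma 12

Let $D=k(d+1)/2$. We show that an algorithm reading labels at depth $t+1$ can be simulated exactly by one reading labels at depth $t$, with the expected number of distinct reads divided by at least $D$.

**The simulation.** Suppose that the algorithm reads a new child in group $j$ of a node $v$.

- For the first $k-1$ reads in this group, answer from the common marginal of $\mu$ and $\nu$, conditioned on the earlier answers in the group.
- At the $k$-th read, if the live group of $v$ has not been found, *test* the group. If $u$ groups of $v$ have already failed a test, declare $j$ live with probability $1/(d-u)$. If the live group has already been found, $j$ is not live.
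- If $j$ is live, read the label $x$ of $v$ and complete the group from $\mu_{v,j,x}$. Otherwise complete it from $\nu_{v,j}$. In both cases, condition on the earlier answers in the group.

Fix the labels at depth $t$. Given $J_v$, the groups of $v$ are independent. By privacy, the likelihood of the answers in untested groups does not depend on $J_v$. So, until it is found, $J_v$ is uniform over the untested groups. Every draw above therefore has the correct conditional law, and the simulation is exact.

**Its cost.** For $0\le u<d$, let $\pi_u$ be the probability that $v$ undergoes a $(u+1)$-th test, and put $\rho_u=\pi_u/(d-u)$. The label of $v$ is read with probability $\sum_u\rho_u$. The expected number of tests at $v$ is $\sum_u(d-u)\rho_u$.

A further test requires a failure, so $\pi_{u+1}\le\pi_u\big(1-1/(d-u)\big)$. This means that $\rho_{u+1}\le\rho_u$. Chebyshev's sum inequality then gives
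$$\sum_u(d-u)\rho_u\ge\frac{d+1}2\sum_u\rho_u.$$
Each test uses $k$ distinct reads in its own group. Summing over $v$, the expected number of reads at depth $t$ is at most $1/D$ times that at depth $t+1$. This holds for every labelling of depth $t$, hence also on average.

Applying the simulation $H$ times yields an algorithm with the same output law that reads the root label with probability at most $nD^{-H}$. Its behaviour does not depend on that label until it reads it. ∎

### B.2. Proof of Theorem 13

**The labels.** Let $\mathcal P$ be the set of the $q^k$ polynomials of degree less than $k$ over $\mathbb F_q$. The children of a node $v$ are $v(j,\omega)$, with $j\in\{1,\dots,\lambda\}$ and $\omega\in\mathbb F_q\setminus\{0\}$. They are grouped by $j$.

The root label $\sigma_\emptyset$ is uniform in $\{0,1\}$. Down to depth $H$, set $\sigma_{v(j,\omega)}=p_{v,j}(\omega)$, where:

- for the live group, $p_{v,j}$ is uniform among the elements of $\mathcal P$ with $p_{v,j}(0)=\sigma_v$;
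- for any other group, $p_{v,j}$ is $X^k$ plus a uniform element of $\mathcal P$.

By interpolation, the values at any $k-1$ distinct non-zero points are independent and uniform in both cases. The tree is thus $k$-private, with $d=\lambda$.

**The MDP.** A state is a pair $(u,v)$, where $u\in\mathcal P$ and $v$ is a word of pairs $(j,\omega)$. The initial state is $(0,\emptyset)$. The actions are the pairs $(g,j)\in\mathcal P\times\{1,\dots,\lambda\}$, with copies added to reach $K$ actions. The action $(g,j)$ leads to
$$\big(u+g,\ v(j,\omega)\big),\qquad\omega\text{ uniform in }\mathbb F_q\setminus\{0\}.$$
With one stream generating $\omega$, we have $W_t\le q^k\lambda^t\le(t+1)^K\lambda^t$ for $t\ge1$. So the MDP belongs to $\mathfrak M(K,\lambda,q-1)$. When $\lambda=1$, the actions commute with outside noise.

If $v$ ends with $(j,\omega)$, the *claim* of the state $(u,v)$ is $u(\omega)$. The claim is *true* if it equals $\sigma_v$. All rewards equal 1, except that they are 0 in two cases:

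- at a depth $1\le t<H$, if the action $(g,j)$ is such that $(u+g)(0)$ differs from the claim;
- at depth $H$, if the claim is false.

**The values.** From the initial state or from a true claim, the agent can select the live group $j$ and move to $u+g=p_{v,j}$. It earns 1, and the next claim is true. These states have value $V_{\max}$.

Let $\rho=1-k/(q-1)$. We show by backward induction that a state $s$ at depth $1\le t\le H$ with a false claim satisfies
$$V_{\max}-V(s)\ge(\gamma\rho)^{H-t}.$$
This is clear for $t=H$. For $t<H$, an action either loses a reward of 1 immediately or satisfies $(u+g)(0)\ne\sigma_v$. In the second case, $u+g\ne p_{v,j}$: the two differ at 0 if $j$ is live, and in degree otherwise. Their difference has at most $k$ roots. The next claim is therefore false with probability at least $\rho$, which completes the induction.

By the same argument, any first action with $g(0)\ne\sigma_\emptyset$ has regret at least $(\gamma\rho)^H$.

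**The information.** Only the rewards at depth $H$ depend on the labels. A call at any state, with any seed, can thus be answered by reading at most one leaf. By Lemma 12, the laws of the recommendation under $\sigma_\emptyset=0$ and $\sigma_\emptyset=1$ are at distance at most $1/2$. Hence $g(0)\ne\sigma_\emptyset$ with probability at least $1/4$.

The regret averaged over the labels is at least $(\gamma\rho)^H/4$, so some labelling has at least this expected regret. ∎

### B.3. Proof of Theorem 14

**The MDP.** Let $d=\lfloor K/2\rfloor$, $B=4n^2$ and $U=\mathbb Z_d\times\mathbb Z_2$. A state is $(u,\xi)$, with $u\in U$ and $\xi$ a word over $\{1,\dots,B\}$. The initial state is $(0,\emptyset)$. The actions are the elements of $U$, with one copy added if $K$ is odd. The action $g$ leads to $(u+g,\xi\omega)$, with $\omega$ uniform. The actions commute with outside noise.

Each word $\xi$ of length less than $H$ has an independent uniform key $(J_\xi,\beta_\xi)\in U$. The state $(u,\xi\omega)$ is *good* if $u=(J_\xi,\beta_\xi)$, and *bad* otherwise. At a depth $1\le t<H$, the *public bit* of $(u,\xi)$ is $\beta_\xi$ if the state is good and $1-\beta_\xi$ if it is bad.

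All rewards equal 1, except that they are 0 in two cases:

- at a depth $1\le t<H$, if the second coordinate of $u+g$ differs from the public bit;
- at depth $H$, if the state is bad.

**The values.** From the initial state or from a good state, moving to $(J_\xi,\beta_\xi)$ earns 1 and leads to a good state. These states have value $V_{\max}$. From a bad state, every action either loses 1 or leads to a bad state. So a bad state at depth $t$ has value at most $V_{\max}-\gamma^{H-t}$. A first action whose second coordinate differs from $\beta_\emptyset$ therefore has regret at least $\gamma^H$.

**The information.** Consider a modified simulator that draws the symbols $\omega$ without replacement. It can be coupled with the true simulator so that the two agree on all $n$ calls, except with probability $n^2/(2B)=1/8$.

Under the modified simulator, each word $\xi$ occurs in at most one returned state. Each returned state of depth less than $H$ thus has its own independent key. We can therefore regard the planner as exploring a tree of depth $H$ with independent keys. In this tree, the child $(j,b,i)$ of a node is the result of the $i$-th call there with $u+g=(j,b)$, for $i\le n$. Group the children by $j$.

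Label the root by $\beta_\emptyset$, and label every other node as good or bad. At a non-root internal node $v$, the bit $\beta_v$ is a fresh uniform bit, and the public bit is $\beta_v$ flipped or not according to the label. Working down the tree, the public bits are therefore independent and uniform. They are also jointly independent of $\beta_\emptyset$ and of all the $J_v$.

Condition on the public bits. Then $\beta_v$ is a function of the label of $v$. All children outside the group $J_v$ are bad, and the child $(J_v,b,i)$ is good exactly when $b=\beta_v$. This is a 1-private tree with $d$ groups. Each call can be answered from the public bits, an independent fresh symbol, and at most one leaf label.

Since $(d+1)/2\ge K/4$, Lemma 12 bounds by $1/4$ the distance between the laws of the recommendation under $\beta_\emptyset=0$ and $\beta_\emptyset=1$. For the true simulator, this distance is at most $1/4+2/8=1/2$. The second coordinate of the recommendation is thus wrong with probability at least $1/4$. Averaging over the keys gives the claim. ∎

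### B.4. Proof of Corollary 15

The upper bounds follow from the uniform version of Theorem 10, Proposition 5 and Remark 9.

For the lower bounds, let $D>1$ and $\delta<1$. Suppose that, for all large $H$, the minimax regret with budget $\lfloor D^H/4\rfloor$ is at least $\delta^H/4$. Definition 1 then gives
$$\log\kappa\ge\frac{\log(1/\gamma)}{\log(1/\delta)}\log D.\tag{7}$$
Theorem 14 gives $D=K/4$ and $\delta=\gamma$. Hence $\kappa\ge K/4$ when the support is unrestricted.

For bounded support, let $\Lambda=\lceil\log_2K\rceil$. By Bertrand's postulate there is a prime $q\in[\Lambda^3,2\Lambda^3]$. Set
$$k=\Big\lfloor\frac{\log K}{2\log q}\Big\rfloor=(1+o(1))\frac{\log K}{6\log\log K}.$$
Then $\lambda q^k\le K$ and $q-1\le B$. Theorem 13 gives $D=k(\lambda+1)/2$ and $\delta=\gamma\rho$, with $\log(1/\rho)=O(\Lambda^{-2})$ and $\log D=O(\Lambda)$. By (7),
$$\log\kappa\ge\log D-\frac{\log D\,\log(1/\rho)}{\log(1/\gamma)}=\log D-o(1),$$
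uniformly in $\lambda\le\sqrt K$. Thus $\kappa\ge(1-o(1))\,\lambda\log K/(12\log\log K)$, which exceeds the stated bound for large $K$. When $\lambda=1$, the hard instances have commuting actions, so the bound also holds for that class. ∎
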